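# How Wide Modified Rectified Power Unit Networks Must Be and Why Narrower Ones Fail: A Finite-Width Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Kang showed that a single rescaled depth determines the kernel and the gradient factor of a deep network with the Modified Rectified Power Unit (MRePU) activation. Their result concerns one input at infinite width. We prove a version for finite networks that holds for all inputs simultaneously. For order $p$, width $n$, depth $L$, input dimension $d$ and largest kernel $\bar K$, the relative error is at most of order
$$\sqrt{dL/n}+\bar K^{p}d^{p+1}/n .$$
This bound holds for the kernel, for input gradients and for the diagonal of the neural tangent kernel, and we prove a matching lower bound for the kernel. Consequently, the limit of Kim and Kang holds uniformly over inputs if and only if $n\gg dL+d^{p+1}/L^{p}$. We also determine the order of the critical width for their initialization rules with a stability margin. Above this width, the kernel decays on all inputs at all depths. Below it, some input explodes double-exponentially, even when each fixed input is stable with probability tending to one.

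## 1 Introduction

### 1.1 Activation Functions and Criticality

Whether a signal survives in a deep random network depends on the activation function and on the weight variance $C_W$. At infinite width, this question reduces to a deterministic recursion for the kernel and to two susceptibilities, which must be close to one (Roberts et al., 2022). Kim and Kang (2024) showed that no weight variance achieves this for a rectified power unit of order $p\ge2$.

### 1.2 Modified Rectified Power Unit

As a replacement, Kim and Kang proposed the MRePU $\sigma(z)=z(1+z)_+^p$. Their main result on initialization is their Proposition 10. It solves the kernel recursion when the input kernel $K_0$ tends to zero and $\tau=c_pK_0L$ is fixed, where $c_p=3p(2p-1)$. For $C_W\approx1-\kappa c_pK_0$ with $\kappa>1$, it predicts a decreasing kernel at every $\tau$.

An actual network has finite width and uses the same weights for every input. Since $\sigma$ grows like $z^{p+1}$, an input aligned with the weights can push the kernel past the unstable fixed point of the recursion. We determine the width at which this happens.

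### 1.3 Finite-Width Theory of Neural Networks

A small input kernel is equivalent to a shaped activation (Martens et al., 2021). The closest finite-width result is therefore the covariance SDE of Li et al. (2022). It describes a fixed finite set of inputs as $n\asymp L\asymp1/K_0\to\infty$, and gives a criterion for explosion of the limiting diffusion. Hanin and Jiang (2026) let the number of inputs grow after taking this limit. Their effective depth is depth times sample size over width, as in Hanin and Zlokapa (2023). Caesar (2026) computes corrections of order $1/n$ to criticality for a pair of inputs.

Bounds that are uniform over inputs are known for other activations. Buchanan et al. (2021) treat ReLU networks, and Dick et al. (2026) bound derivatives of tanh networks. For a class of smooth activations, Zhou et al. (2026) bound the uniform error of the neural tangent kernel (NTK) by $C^L\sqrt{d\log^2n/n}$.

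For one layer and a pure power $z^k$, Al-Ghattas et al. (2025) prove that empirical moments have uniform error of exact order $\sqrt{d/n}+d^{k/2}/n$. Our second error term is the counterpart of theirs, and we use their idea of isolating one summand in the lower bound. We know of no earlier matching bounds in depth, width and dimension for deep networks with a superlinear activation.

### 1.4 Our Contribution

- **Finite width and all inputs:** We bound the uniform error of the kernel and of the gradient factor, with no logarithmic factor and no exponential dependence on depth (Theorem 7). For $\kappa>1$, the rescaled depth need not be bounded.
- **Neural tangent kernel:** The same bound holds for the diagonal of the empirical NTK (Corollary 8).
- **Optimality:** Both terms of the kernel bound are necessary (Theorem 9). This gives a necessary and sufficient width for the limit of Kim and Kang (Corollary 10).
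- **Critical width:** For $\kappa>1$ and $1/n\ll K_0\ll1$, stability on all inputs at all depths has its threshold at $n\asymp d/K_0+K_0^pd^{p+1}$ (Theorem 11).

All results concern initialization, and thresholds are determined up to constant factors.

## 2 Preliminary

In this section we fix the model, recall the infinite-width result, and prepare three probabilistic tools.

### 2.1 Overview of Networks and Kernels

Throughout, $p\ge2$ is an integer and $\zeta$ is a standard Gaussian variable. We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Definition 1 (MRePU network).** The preactivations $z^{(\ell)}(x)\in\mathbb R^n$ of an input $x\in\mathbb R^d$ are
$$z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)}).$$
The weights are independent centered Gaussians, with variance $1/d$ in the first layer and $C_W/n$ in the others. The stochastic metric is
$$\hat G^{(1)}(x,x')=\frac{\langle x,x'\rangle}{d},\qquad \hat G^{(\ell+1)}(x,x')=\frac{C_W}{n}\big\langle\sigma(z^{(\ell)}(x)),\sigma(z^{(\ell)}(x'))\big\rangle .$$
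The infinite-width kernel is given by $K^{(1)}=\hat G^{(1)}$ and $K^{(\ell+1)}(x,x')=C_W\mathbb E[\sigma(z)\sigma(z')]$, where $(z,z')$ is centered Gaussian with covariance $K^{(\ell)}$ on $\{x,x'\}$.

Let $\mathbb B=\{x:|x|^2\le dK_0\}$, and let $\mathbb S$ be its boundary. Put
$$g(K)=\mathbb E\,\sigma(\sqrt K\zeta)^2,\qquad \psi(K)=\mathbb E\,\sigma'(\sqrt K\zeta)^2,\qquad \chi_\perp=C_W\psi .$$
On $\mathbb S$, the value $K_\ell=K^{(\ell)}(x,x)$ does not depend on $x$. It satisfies $K_1=K_0$ and $K_{\ell+1}=C_Wg(K_\ell)$.

**Proposition 2 (Kim and Kang, 2024, Proposition 10 and Step 1 of its proof).** Let $\kappa\ge0$ and
$$C_W=1-\kappa c_pK_0+O(K_0^2).\tag{1}$$
Put $u_\kappa(\tau)=\kappa/(1+(\kappa-1)e^{\kappa\tau})$, with $u_0(\tau)=1/(1-\tau)$. Let $\tau_c(\kappa)\in(0,\infty]$ be its blow-up time, and let $r_p=(7p^2-3p)/c_p$. If $L\to\infty$ with $\tau=c_pK_0L\in(0,\tau_c(\kappa))$ fixed, then
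$$\max_{\ell\le L+1}\Big|\frac{K_\ell}{K_0}-u_\kappa(\tau\ell/L)\Big|\to0,\qquad \prod_{\ell=1}^L\chi_\perp(K_\ell)\to e^{\kappa(r_p-1)\tau}u_\kappa(\tau)^{r_p}.$$

**Normalization.** The function
$$\omega(K)=g(K)/K=\mathbb E\big[\zeta^2(1+\sqrt K\zeta)_+^{2p}\big]=1+c_pK+O(K^2)$$
is even and convex as a function of $\sqrt K$. Hence it is nondecreasing in $K$, and $\omega(K)>1$ for $K>0$. Define
$$\phi_K(y)=\omega(K)^{-1/2}\,y\,(1+\sqrt Ky)_+^p ,$$
so that $\phi_0$ is the identity. Let $G_\ell$ be $W^{(\ell)}$ rescaled to have standard entries. Write $x=\sqrt{dK_0}\,\xi$ and set
$$a_1(\xi)=\xi,\qquad y_\ell=G_\ell a_\ell,\qquad a_{\ell+1}=n^{-1/2}\phi_{K_\ell}(y_\ell).\tag{2}$$
By induction, $z^{(\ell)}=\sqrt{K_\ell}\,y_\ell$ and $\hat G^{(\ell)}(x,x')=K_\ell\langle a_\ell(\xi),a_\ell(\xi')\rangle$. Restricting $\xi$ to a coordinate subspace gives the same model (2) with a smaller $d$. We write $\mathbb E_\ell$ for expectation given all layers before $\ell$.

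### 2.2 Probabilistic Tools

We use the inequalities of Paley–Zygmund and Sudakov, Gaussian concentration, and Ville's maximal inequality for nonnegative supermartingales. We also use hypercontractivity: a vector-valued Gaussian polynomial $P$ of degree at most two satisfies $\mathbb E|P|^4\le81(\mathbb E|P|^2)^2$.

Let $S$ denote a variable with the law of $1+\chi_6^2$. Jointly centered Gaussian vectors $X,\tilde X\in\mathbb R^3$ are linear images of one standard Gaussian vector in $\mathbb R^6$. After enlarging the probability space if necessary, there is therefore such an $S$ with
$$|X|^2\le S\,\mathbb E|X|^2,\qquad|\tilde X|^2\le S\,\mathbb E|\tilde X|^2,\qquad|X-\tilde X|^2\le S\,\mathbb E|X-\tilde X|^2.\tag{3}$$

Squared MRePU activations have no exponential moment. The first lemma shows that their averages nevertheless have moments that can be multiplied over many layers.

**Lemma 3.** Let $Y_1,\dots,Y_n$ be independent copies of $Y$, where $0\le Y\le B(S+K^pS^{p+1})$. Put $V=\mathbb E[Y^2e^{S/4}]$. There is $c>0$, depending only on $p$, such that if $m\ge1$ and $B(m+K^pm^{p+1})\le cn$, then
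$$\mathbb E\Big(\frac1n\sum_iY_i\Big)^m\le\exp\Big(m(\mathbb EY-1)+\frac{Vm^2}{n}\Big).$$

**Proof.** Let $f(y)=y$ on $[0,1]$ and $f(y)=1+\log y$ on $[1,\infty)$. This function is increasing and concave with $f(0)=0$, so it is subadditive. It also satisfies
$$y\le e^{f(y)-1},\qquad f(y)\le\min\{y,(p+1)y^{1/(p+1)}\}.$$
Hence $n^{-1}\sum_iY_i\le\exp(\sum_if(Y_i/n)-1)$. For small $c$,
$$mf(Y/n)\le\Big(\frac{Bm}{n}+(p+1)\Big(\frac{BK^pm^{p+1}}n\Big)^{1/(p+1)}\Big)S\le S/4 .$$
Since $e^u\le1+u+u^2e^u$ for $u\ge0$, we obtain $\mathbb Ee^{mf(Y/n)}\le1+m\mathbb EY/n+Vm^2/n^2$. Independence gives the claim. ∎

The second lemma uses the truncation method of Fuk and Nagaev (1971).

**Lemma 4.** Let $K\le T$. Let $Z_1,\dots,Z_N$ be martingale differences with $|Z_i|\le S_i+K^pS_i^{p+1}$, where $S_i$ has the law of $S$ given the past. There is $C_0$, depending only on $p$ and $T$, such that for $t\ge1$,
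$$\mathbb P\Big(\max_k\Big|\sum_{i\le k}Z_i\Big|>C_0\big(\sqrt{tN}+t+K^pt^{p+1}\big)\Big)\le4e^{-t}.$$

**Proof.** Let $u$ be the threshold. Put $\lambda=2t/u$, $U=S+K^pS^{p+1}$ and $V=\mathbb E[U^2e^{S/4}]$. For large $C_0$,
$$\lambda\min(U,u)\le\lambda S+\lambda u^{p/(p+1)}K^{p/(p+1)}S\le S/4.$$
The variable $\bar Z_i=\min(Z_i,u)$ has nonpositive conditional mean. The inequality $e^x\le1+x+x^2e^{x_+}$ therefore bounds the conditional mean of $e^{\lambda\bar Z_i}$ by $1+\lambda^2V$. By Ville's inequality, a partial sum of the $\bar Z_i$ exceeds $u$ with probability at most $e^{-2t+N\lambda^2V}\le e^{-t}$.

Moreover, $U>u$ implies $S/4\ge2t$. Thus some $Z_i$ exceeds $u$ with probability at most $NVu^{-2}e^{-2t}\le e^{-t}$. The same argument applies to $-Z_i$. ∎

The third lemma is Kolmogorov's chaining argument. Let $\Theta$ be a compact subset of a product of at most three unit balls of $\mathbb R^d$. For $k\ge0$, fix a $2^{-k}$-net $\Theta_k\subset\Theta$ with at most $2^{3d(k+3)}$ points. For $k\ge1$, join each point of $\Theta_k$ to a nearest point of $\Theta_{k-1}$. We call these pairs the *links of level $k$*. There are at most $2^{12dk}$ of them.

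**Lemma 5.** Let $A_\ell$ be continuous random vector fields on $\Theta$, and let $\nu$ be a random index. Let $t\ge1$ and $m=20(d+t)$. Suppose that for all $\theta,\theta'$ and $s>0$,
$$\mathbb P\Big(\sup_{\ell\le\nu}|A_\ell(\theta)-A_\ell(\theta')|>s\Big)\le\Big(\frac{C_1|\theta-\theta'|}{s}\Big)^{2m}.\tag{4}$$
Then, with probability at least $1-e^{-t}/2$, the increment of every $A_\ell$, $\ell\le\nu$, along every link of every level $k$ is at most $s_k=2C_12^{-k/2}$. On this event, for each $\theta$ and $k\ge0$ there is $\theta_k\in\Theta_k$ with
$$\sup_{\ell\le\nu}|A_\ell(\theta)-A_\ell(\theta_k)|\le5C_12^{-k/2}.$$

**Proof.** A link of level $k$ has length at most $2^{1-k}$, so it fails with probability at most $2^{-km}$. The union bound gives $\sum_k2^{12dk-km}\le e^{-t}/2$. For a point of a finer net, follow links down to level $k$ and use $\sum_{j>k}s_j\le5C_12^{-k/2}$. A general $\theta$ follows by continuity, because $\Theta_k$ is finite. ∎

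## 3 MRePU Networks at Finite Width

In Sections 3 and 4, the value of $C_W>0$ is arbitrary. We assume only that
$$\sum_{\ell=1}^LK_\ell\le T.\tag{5}$$
Constants $c,C>0$ depend only on $p$ and $T$ and may change from line to line. Condition (5) holds with bounded $T$ in the setting of Proposition 2. For $\kappa>1$ and small $K_0$, a single $T$ works for every $L$, as shown in Section 5.

### 3.1 One-Layer Calculation

**Lemma 6.** Let $0\le K\le T$, $\phi=\phi_K$ and $\Phi(y,y',w)=(\phi(y),\phi(y'),\phi'(y)w)$. Let $X=(y,y',w)$ and $\tilde X$ be jointly centered Gaussian with $\mathbb E|X|^2,\mathbb E|\tilde X|^2\le R$. The following hold with constants that may also depend on $R$.

(i) If $|u|,|u'|\le s$, then $|\Phi(u)-\Phi(u')|\le C(1+K^{p/2}s^p)|u-u'|$.

(ii) $\mathbb E|\Phi(X)-\Phi(\tilde X)|^2\le(1+CK)\,\mathbb E|X-\tilde X|^2$.

(iii) Let $Q$ be the covariance of $(y,y')$, and let $F_K(Q)$ be the second-moment matrix of $(\phi(y),\phi(y'))$. Then $Q\mapsto F_K(Q)-Q$ is $CK$-Lipschitz.

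(iv) Put $q=\mathbb Ey^2$, $\beta=\mathbb E[yw]$ and $j_K(q)=\psi(Kq)/\omega(K)$. Then $j_K$ is $CK$-Lipschitz, $|\log j_K(q)|\le CK$, and
$$\big|\mathbb E[\phi(y)\phi'(y)w]-\beta\big|\le CK|\beta|,\qquad\big|\mathbb E[\phi'(y)^2w^2]-j_K(q)\mathbb Ew^2\big|\le CK\beta^2.$$

**Proof.** The derivative $\sigma'$ is locally Lipschitz. We have $|\sigma'(z)|\le C(1+|z|^p)$ and, almost everywhere, $|\sigma''(z)|\le C(1+|z|^{p-1})$. Bounding the derivative of $\Phi$ gives (i).

Write $\sigma(z)=z+pz^2+\rho(z)$. Considering $z>-1$ and $z<-1$ separately gives $|\rho^{(i)}(z)|\le C|z|^{3-i}(1+|z|)^{p-2}$ for $i=0,1,2$. Therefore
$$\sqrt{\omega(K)}\,\phi(y)=y+p\sqrt Ky^2+K\rho_K(y),\qquad|\rho_K^{(i)}(y)|\le C|y|^{3-i}(1+\sqrt K|y|)^{p-2}.\tag{6}$$
It follows that $\sqrt{\omega(K)}\,\Phi(u)=u+\sqrt KP_1(u)+KP_2(u)$, where $P_1$ is even. Both $P_1$ and $P_2$ are $C(1+s)^p$-Lipschitz on the ball of radius $s$. Expand the square in (ii). The term of order $\sqrt K$ is odd and has mean zero, and (3) bounds the higher terms by $CK\,\mathbb E|X-\tilde X|^2$. This proves (ii).

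By the same cancellation, each entry of $\omega(K)F_K(Q)-Q$ equals $K\,\mathbb EP_3(y,y')$. Here $P_3$ has a locally Lipschitz gradient and polynomially bounded second derivatives, uniformly in $K$. Along the segment from $Q$ to $Q'$, Gaussian interpolation gives
$$\frac{d}{ds}\mathbb EP_3=\frac12\sum_{a,b}(Q'-Q)_{ab}\,\mathbb E\,\partial_a\partial_bP_3$$
for smooth $P_3$. Applying this to mollifications of $P_3$ proves (iii).

For (iv), let $z\sim N(0,k)$ with $k=Kq$. We have
$$z\sigma\sigma'=z^2+3pz^3+O(z^4+z^{2p+2}),$$
$$\sigma'^2=1+4pz+O(z^2+z^{2p}),\qquad z\sigma'\sigma''=2pz+O(z^2+z^{2p}).$$
The last expansion shows that $\psi'(k)=\mathbb E[z\sigma'\sigma'']/k$ is bounded. Since $\psi$ is positive and $\psi(0)=1$, the claims about $j_K$ follow.

The two inequalities are immediate if $k=0$. Otherwise write $w=(\beta/q)y+w_\perp$, with $w_\perp$ independent of $y$. Then
$$\mathbb E[\phi\phi'w]=\frac{\beta\,\mathbb E[z\sigma\sigma']}{k\,\omega(K)},\qquad\mathbb E[\phi'^2w^2]=j_K(q)\mathbb Ew^2+\frac{\beta^2\,\mathbb E[(\zeta^2-1)\sigma'(\sqrt k\zeta)^2]}{q\,\omega(K)}.$$
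The first two expansions complete the proof. ∎

### 3.2 Uniform Bounds for the Kernel and the Gradient

Put $\bar K=\max_{1\le\ell\le L}K_\ell$ and, for $t\ge0$,
$$\delta_t=\sqrt{\frac{(d+t)L}{n}}+\frac{\bar K^p(d+t)^{p+1}}{n}.$$

**Theorem 7.** Assume (5), $t\ge1$ and $\delta_t\le c$. With probability at least $1-e^{-t}$, the following hold simultaneously for all $x,x'\in\mathbb B$, all $\ell\le L+1$ and all unit vectors $v\perp x$:
$$\big|\hat G^{(\ell)}(x,x')-K^{(\ell)}(x,x')\big|\le C\delta_tK_\ell,\tag{7}$$
$$\left|\frac{(d/n)\,|\partial_vz^{(L+1)}(x)|^2}{\prod_{i=1}^L\chi_\perp(K^{(i)}(x,x))}-1\right|\le C\delta_t.\tag{8}$$

**Proof.** Write $\delta=\delta_t$ and $m=20(d+t)$.

**Step 1: a stopped system.** We append one linear step to the network. Put $\tilde K_\ell=K_\ell$ for $\ell\le L$ and $\tilde K_{L+1}=0$, and run (2) with $\tilde K_\ell$.

Let $\Theta$ be the set of triples $\theta=(\xi,\xi',v)$ of points in the unit ball with $v\perp\xi$. Let $\tilde G_\ell$ be independent copies of $G_\ell$, and fix $0\le\lambda\le(L+1)^{-1/2}$. The theorem needs only $\lambda=0$; positive $\lambda$ is used for the NTK. Define
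$$b_1=v,\qquad w_\ell=G_\ell b_\ell+\lambda\tilde G_\ell a_\ell(\xi),\qquad b_{\ell+1}=n^{-1/2}\phi'_{\tilde K_\ell}(y_\ell(\xi))\,w_\ell,$$
where the last product is coordinatewise.

Let $A_\ell(\theta)$ have columns $a_\ell(\xi),a_\ell(\xi'),b_\ell$, and put $\Gamma_\ell=A_\ell^\top A_\ell$. Given the earlier layers, the rows of $\sqrt nA_{\ell+1}$ are independent copies of $\Phi(X)$. The vector $X$ is centered Gaussian, and its covariance is $\Gamma_\ell$ with $\lambda^2|a_\ell(\xi)|^2$ added to the last diagonal entry.

Let $Q_\ell$ be the upper $2\times2$ block of $\Gamma_\ell$. Define deterministic counterparts of $Q_\ell$ and $|b_\ell|^2$ by $q_1=Q_1$, $e_1=|v|^2$ and
$$q_{\ell+1}=F_{\tilde K_\ell}(q_\ell),\qquad e_{\ell+1}=j_{\tilde K_\ell}(q_{\ell,11})\,(e_\ell+\lambda^2q_{\ell,11}).$$
For $\ell\le L+1$ we have $q_\ell=K^{(\ell)}/K_\ell$. Since $g$ is increasing, the diagonal entries of $q_\ell$ are at most one. Lemma 6(iv) and (5) then bound $e_\ell$ by a constant $\bar e$.

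Put $R=\bar e+3$. Let $\nu$ be the first $\ell$ with $\sup_\theta|A_\ell(\theta)|^2>R$, or $L+2$ if this has not happened earlier.

**Step 2: increments of the features.** Fix $\theta,\theta'$ and put $\Lambda_\ell=|A_\ell(\theta)-A_\ell(\theta')|$. If $\Lambda_\ell=0$, then $\Lambda_{\ell+1}=0$. Otherwise $\Lambda_{\ell+1}^2/\Lambda_\ell^2$ is an average of $n$ conditionally independent copies of
$$Y=|\Phi(X)-\Phi(\tilde X)|^2/\Lambda_\ell^2,\qquad\text{where }\ \mathbb E_\ell|X-\tilde X|^2\le(1+\lambda^2)\Lambda_\ell^2 .$$
On $\{\ell<\nu\}$, Lemma 6(i), (ii) and (3) give $Y\le C(S+\bar K^pS^{p+1})$ and $\mathbb E_\ell Y\le1+C(\tilde K_\ell+\lambda^2)$. Since $\delta$ is small, Lemma 3 applies and yields
$$\mathbb E_\ell\Lambda_{\ell+1}^{2m}\le\Lambda_\ell^{2m}\exp\big(Cm(\tilde K_\ell+\lambda^2+m/n)\big).\tag{9}$$
The exponents sum to at most $Cm$. Ville's inequality for the stopped process gives (4) with a constant $C_1$. Hence the event of Lemma 5 has probability at least $1-e^{-t}/2$.

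**Step 3: the accumulated noise.** Define
$$M_\ell(\theta)=\sum_{i<\min(\ell,\nu)}\big(\Gamma_{i+1}(\theta)-\mathbb E_i\Gamma_{i+1}(\theta)\big).$$
Reveal the neurons one at a time. Each entry of $nM_\ell(\theta)$ is then a sum of at most $n(L+1)$ martingale differences, each bounded by $C(S+\bar K^pS^{p+1})$. Lemma 4 with parameter $m$ gives $\max_\ell|M_\ell(\theta)|\le C\delta$, except with probability $36e^{-m}$.

Now take a link $(\theta,\theta')$ of level $k$. In $M_\ell(\theta)-M_\ell(\theta')$, multiply the contribution of layer $i$ by the predictable indicator $\mathbf 1\{\Lambda_i\le s_k\}$. On the event of Step 2, this changes nothing. By Lemma 6(i) and (3), the modified differences are bounded by $Cn^{-1}s_k(S+\bar K^pS^{p+1})$. Lemma 4 with parameter $km$ bounds the modified martingale by $Cs_kk^{p+1}\delta$, except with probability $36e^{-km}$.

The total failure probability over $\Theta_0$ and all links is at most
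$$36\cdot2^{9d}e^{-m}+36\sum_{k\ge1}2^{12dk}e^{-km}\le e^{-t}/2.$$
We have $\sum_ks_kk^{p+1}\le C$, and $M_\ell$ is continuous in $\theta$. Thus, with probability at least $1-e^{-t}$,
$$\max_\ell\sup_\theta|M_\ell(\theta)|\le C\delta.\tag{10}$$

**Step 4: removing the stopping time.** Assume (10), and let $\ell\le\nu$. Put $\beta_\ell=\langle a_\ell(\xi),b_\ell\rangle$, so that $\beta_1=0$. Lemma 6(iii) and (iv) give
$$|Q_\ell-q_\ell|\le C\delta+C\sum_{i<\ell}\tilde K_i|Q_i-q_i|,\qquad|\beta_\ell|\le C\delta+C\sum_{i<\ell}\tilde K_i|\beta_i|.$$
By the discrete Gronwall inequality and (5), both quantities are at most $C\delta$. Inserting these bounds in Lemma 6(iv) gives
$$\big||b_\ell|^2-e_\ell\big|\le C\delta+C\sum_{i<\ell}\Big(\tilde K_i\big||b_i|^2-e_i\big|+(\tilde K_i+\lambda^2)\delta\Big).$$
A second use of Gronwall's inequality yields
$$\big||b_\ell|^2-e_\ell\big|\le C\delta.\tag{11}$$
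In particular, $|A_\nu|^2\le2+\bar e+C\delta<R$ when $c$ is small. Hence $\nu=L+2$, and (7) follows.

Finally take $\lambda=0$ and $|v|=1$. For $\ell\le L$,
$$j_{K_\ell}(q_{\ell,11})=\frac{K_\ell}{K_{\ell+1}}\,\chi_\perp(K^{(\ell)}(x,x)).\tag{12}$$
By (12) and the chain rule, the quotient in (8) equals $|b_{L+2}|^2/e_{L+2}$. Lemma 6(iv) gives $e_{L+2}\ge e^{-CT}$, so (11) implies (8). ∎

### 3.3 Relation to the Neural Tangent Kernel

In the normalization of Kim and Kang, the diagonal of the empirical NTK is
$$\hat H(x)=\frac1n\sum_{\ell=1}^{L+1}\operatorname{Var}(W^{(\ell)}_{11})\sum_{i,j,k}\Big(\frac{\partial z_i^{(L+1)}(x)}{\partial W^{(\ell)}_{jk}}\Big)^2 .$$
Its infinite-width counterpart satisfies $H^{(1)}=K^{(1)}$ and $H^{(\ell+1)}=K^{(\ell+1)}+\chi_\perp(K^{(\ell)})H^{(\ell)}$, with all kernels evaluated at $(x,x)$.

**Corollary 8.** Assume (5), $t\ge1$ and $\delta_t\le c$. With probability at least $1-e^{-t}$,
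$$\sup_{x\in\mathbb B}|\hat H(x)-H^{(L+1)}(x)|\le C\delta_t\,(L+1)K_{L+1}.$$

**Proof.** In the preceding proof, take $v=0$ and $\lambda^2=1/(L+1)$, and replace $t$ by $t+5$. Then $w_{L+1}$ is the derivative of $y_{L+1}$ with respect to $(G_\ell)$ in the direction $(\lambda\tilde G_\ell)$. Given $(G_\ell)$, the variable $P_x=|b_{L+2}|^2-e_{L+2}$ is a polynomial of degree at most two in $(\tilde G_\ell)$. By (12), its conditional mean is
$$\frac{\hat H(x)-H^{(L+1)}(x)}{(L+1)K_{L+1}}.$$
By hypercontractivity and Paley–Zygmund, $|P_x|$ is at least half the absolute value of this mean with conditional probability at least $1/144$.

Suppose that for some $x$ the absolute mean exceeds twice the bound in (11). Then (11) fails with conditional probability at least $1/144$. Such an $x$ therefore exists with probability at most $144e^{-t-5}\le e^{-t}$. ∎

## 4 Failure of the Kernel Recursion in Narrow Networks

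### 4.1 A Matching Lower Bound

We now show that (7) cannot be improved, even on the diagonal of the sphere. Put
$$\mathcal E=\max_{\ell\le L+1}\sup_{x\in\mathbb S}\Big|\frac{\hat G^{(\ell)}(x,x)}{K_\ell}-1\Big| .$$

**Theorem 9.** Under (5), for all $n,d,L\ge1$,
$$\mathbb P\big(\mathcal E\ge c\min\{1,\delta_0\}\big)\ge c .$$

**Proof.** In Steps 1–3 we assume $\delta_0\le c_0$ for a small constant $c_0$.

**Step 1: many inputs stay separated.** Choose a set $\Xi$ of $\lfloor e^{d/16}\rfloor$ unit vectors whose pairwise inner products lie in $[-1/2,1/2]$. It exists because a uniformly random pair violates this condition with probability at most $2e^{-d/8}$.

Let $\varrho_\ell$ be the infinite-width correlation of two distinct points of $\Xi$. The Hermite expansion of $\phi_{K_\ell}$ gives $\varrho_{\ell+1}=\sum_k\alpha_k\varrho_\ell^k$, with $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. Since $(1+z)_+^p\ge1+pz$,
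$$\alpha_1=\big(\mathbb E[\zeta\phi_{K_\ell}(\zeta)]\big)^2\ge1/\omega(K_\ell).$$
Hence $1-|\varrho_{\ell+1}|\ge(1-|\varrho_\ell|)/\omega(K_\ell)$. By (5), there is a constant $c_*>0$ with $1-|\varrho_\ell|\ge2c_*$ for all $\ell\le L$.

Call layer $\ell$ *regular* if two conditions hold:

- $|a_\ell(\xi)|^2\in[1/2,2]$ for every $\xi\in\Xi$;
- for distinct $\xi,\xi'\in\Xi$, the Gram matrix of $a_\ell(\xi),a_\ell(\xi')$ has smallest eigenvalue at least $c_*$.

Let $\nu$ be the first irregular layer. For small $c_0$, Theorem 7 with $t=2$ gives $\mathbb P(\nu>L)\ge3/4$.

Put $f_\ell(q)=\mathbb E\phi_{K_\ell}(\sqrt q\zeta)^2$. Since $f_\ell(1)=1$, Lemma 6(iii) gives
$$|f_\ell(q)-q|\le CK_\ell|q-1|\qquad(0\le q\le2).\tag{13}$$
Number the $N=nL$ neurons layer by layer. If the $k$-th neuron is neuron $i$ of layer $\ell$, put
$$\Delta_k(\xi)=\frac{\mathbf 1\{\ell<\nu\}}{n}\Big(\phi_{K_\ell}(y_{\ell,i}(\xi))^2-f_\ell(|a_\ell(\xi)|^2)\Big).$$
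Let $M_k=\Delta_1+\dots+\Delta_k$ and $M_*=\max_\Xi|M_N|$. Then
$$M_*\le C\mathcal E,\qquad(\mathbb EM_*^4)^{1/4}\le C\delta_0.\tag{14}$$
The first bound follows by telescoping and (13). The second follows from Lemma 4, a union bound over $\Xi$, and integration of the tail.

**Step 2: the collective fluctuation.** We claim that
$$\mathbb EM_*^2\ge c\,dL/n.\tag{15}$$
If $d<32$, one input suffices, since each $\Delta_k(\xi)$ in a regular layer has conditional variance at least $c/n^2$.

Let $d\ge32$. We use a soft maximum, as in Chatterjee's (2005) proof of the Sudakov–Fernique inequality. Put $\mu=\mathbb EM_*>0$ and
$$\beta=\frac{\log(|\Xi|/2)}{8\mu},\qquad\Psi_k=\log\Big(\frac1{|\Xi|}\sum_{\xi}e^{\beta M_k(\xi)}\Big).$$
Let $\pi$ be the probability measure on $\Xi$ proportional to $e^{\beta M_{k-1}}$, and put $X=\beta(\Delta_k-\mathbb E_\pi\Delta_k)$. Since $e^x-1-x\ge e^{-1}\min(x^2,1)$,
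$$\begin{aligned}\Psi_k-\Psi_{k-1}-\beta\,\mathbb E_\pi\Delta_k&=\log\mathbb E_\pi e^X\ge\frac16\mathbb E_\pi\min(X^2,1)\\&\ge\frac1{24}\sum_{\xi,\xi'}\pi(\xi)\pi(\xi')\min\big\{\beta^2(\Delta_k(\xi)-\Delta_k(\xi'))^2,1\big\}.\end{aligned}$$

In a regular layer, and for $\xi\ne\xi'$, the conditional mean of $\min\{n^2(\Delta_k(\xi)-\Delta_k(\xi'))^2,1\}$ is at least $c$. Indeed, it is a positive continuous function of $K_\ell\in[0,T]$ and of a covariance matrix with eigenvalues in $[c_*,4]$. Also, $\mathbb E_\pi\Delta_k$ has conditional mean zero. The conditional mean of $\Psi_k-\Psi_{k-1}$ is thus at least
$$c\,\mathbf 1\{\ell<\nu\}\,\big(1-\max_\xi\pi(\xi)\big)\min(\beta^2/n^2,1).$$

If $\max\pi>1/2$, the choice of $\beta$ forces $\max_\Xi|M_{k-1}|>4\mu$. This has probability at most $1/4$, because $\max_\Xi|M_k|$ is a submartingale. Summing over $k$ gives
$$\beta\mu\ge\mathbb E\Psi_N\ge c\,nL\min(\beta^2/n^2,1).$$
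We have $\beta\mu\le d/128$ and $d\le c_0^2n$, so $\beta\le n$ for small $c_0$. Hence $\mu\ge cL\beta/n$, that is, $\mu^2\ge cL\log(|\Xi|/2)/n$. This proves (15).

**Step 3: one large neuron.** Put $\eta=\bar K^pd^{p+1}/n$, and let $C_2$ be a large constant. If $\eta\le C_2\sqrt{dL/n}$, the theorem follows from (14), (15) and Paley–Zygmund.

Suppose instead that $\eta>C_2\sqrt{dL/n}$. Then $d^{p+1}\ge C_2/T^p$, so $d$ is large. Choose $\ell\le L$ with $K_\ell=\bar K$, and condition on the earlier layers on the event $\{\nu>\ell\}$.

The Gaussian variables $y_{\ell,1}(\xi)$, $\xi\in\Xi$, have variance at most $2$, and their differences have variance at least $2c_*$. By Sudakov's inequality and Gaussian concentration, their maximum exceeds $c\sqrt d$ with probability at least $1/2$. At the maximizer $\xi_*$, the first neuron then contributes at least $c\eta$ to $|a_{\ell+1}(\xi_*)|^2$.

The other rows of $G_\ell$ are independent of $\xi_*$. By Chebyshev's inequality, they contribute at least $f_\ell(|a_\ell(\xi_*)|^2)-C/\sqrt n$ with conditional probability at least $1/2$. Using (13), with probability at least $3/16$ we obtain
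$$C\mathcal E\ge|a_{\ell+1}(\xi_*)|^2-f_\ell(|a_\ell(\xi_*)|^2)\ge c\eta-C/\sqrt n\ge c\eta/2,$$
provided $C_2$ is large.

**Step 4: the case $\delta_0>c_0$.** Decrease $d$ one unit at a time to $1$, and then do the same with $L$. In model (2) this can only decrease $\mathcal E$. Each step divides $\delta_0$ by a bounded factor; for the steps in $L$, note that $\delta_0\asymp\sqrt{L/n}$ when $d=1$.

If we reach $\delta_0\in[c_0/C,c_0]$, the preceding steps apply. Otherwise $n\le C$. Then, with probability at least $c$, all coordinates of $y_1$ at a fixed input are so small that $|a_2|^2\le1/2$. ∎

### 4.2 Width Criterion at Fixed Rescaled Depth

**Corollary 10.** In the setting of Proposition 2, let $n$ and $d$ depend arbitrarily on $L$. Then
$$\max_{\ell\le L+1}\sup_{x\in\mathbb S}\Big|\frac{\hat G^{(\ell)}(x,x)}{K_0}-u_\kappa(\tau\ell/L)\Big|\to0$$
in probability if and only if
$$\frac{n}{dL+d^{p+1}/L^p}\to\infty.$$
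In that case $(d/n)|\partial_vz^{(L+1)}(x)|^2\to e^{\kappa(r_p-1)\tau}u_\kappa(\tau)^{r_p}$ in probability, uniformly over $x\in\mathbb S$ and unit vectors $v\perp x$.

**Proof.** By Proposition 2, $K_\ell\asymp1/L$ uniformly for $\ell\le L+1$. Thus (5) holds with bounded $T$, and the width condition is equivalent to $\delta_0\to0$. Sufficiency and the gradient limit follow from Theorem 7, with $t\to\infty$ slowly. Necessity follows from Theorem 9. ∎

The threshold $dL+d^{p+1}/L^p$ is not monotone in depth. It decreases until $L\asymp d^{p/(p+1)}$, where it attains its minimum order $d^{2-1/(p+1)}$. For $p=2$ this minimum is $d^{5/3}$.

## 5 Stability Properties at Unbounded Depth

We now assume (1) with $\kappa>1$. This includes rules (R1) and (R2) of Kim and Kang. Constants in this section depend on $p$, $\kappa$ and the implicit constant in (1). Put
$$\gamma=\frac{(\kappa-1)c_pK_0}{2},\qquad n_*(d)=\frac d{K_0}+K_0^pd^{p+1}.$$
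For small $K_0$ we have $C_W\omega(K_0)\le e^{-\gamma}$ and $1/2\le C_W\le e^{-2\gamma}$. Since $\omega$ is nondecreasing, $K_\ell\le K_0e^{-\gamma(\ell-1)}$. Hence (5) holds with one constant $T$ for every $L$.

**Theorem 11 (critical width).**

(i) If $K_0\le c$, $t\ge1$ and $n\ge Cn_*(d+t)$, then with probability at least $1-2e^{-t}$,
$$\hat G^{(\ell)}(x,x)\le2K_0e^{-\gamma(\ell-1)}\qquad\text{for all }\ell\ge1\text{ and all }x\in\mathbb B.$$

(ii) Suppose that $K_0\to0$, $nK_0\to\infty$ and $n/n_*(d)\to0$. With probability tending to one, there are $x\in\mathbb S$ and $\ell_0\le C/K_0$ such that
$$\hat G^{(\ell_0+j)}(x,x)\ge2^{(p+1)^j}\qquad\text{for all }0\le j\le n.$$

**Proof of (i).** Put $\tilde K_\ell=2K_0e^{-\gamma(\ell-1)}$ and $\alpha_\ell=\sqrt{K_\ell}\,a_\ell$, so that $|\alpha_\ell|^2=\hat G^{(\ell)}(x,x)$. Let $\nu\le\infty$ be the first layer with $\sup_{|\xi|\le1}|\alpha_\ell|^2>\tilde K_\ell$. We have
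$$\alpha_{\ell+1}=\sqrt{C_W\omega(\tilde K_\ell)\tilde K_\ell/n}\;\phi_{\tilde K_\ell}\big(G_\ell\alpha_\ell/\tilde K_\ell^{1/2}\big),$$
and before $\nu$ each coordinate of the argument has variance at most one.

Let $m=20(d+t)$ and $\Lambda_\ell=|\alpha_\ell(\xi)-\alpha_\ell(\xi')|$. The derivation of (9) gives, on $\{\ell<\nu\}$,
$$\mathbb E_\ell\Lambda_{\ell+1}^{2m}\le\Lambda_\ell^{2m}\exp\big(m(-2\gamma+C\tilde K_\ell+Cm/n)\big).$$
The width assumption makes $Cm/n\le\gamma/2$, and $\sum_\ell\tilde K_\ell\le C$. By Ville's inequality, the fields $K_0^{-1/2}e^{3\gamma(\ell-1)/4}\alpha_\ell$ satisfy (4).

Apply Lemma 5 on the unit ball with $\Theta_0=\{0\}$. Since $\alpha_\ell(0)=0$, with probability at least $1-e^{-t}$,
$$\sup_\xi|\alpha_\ell(\xi)|^2\le25C_1^2K_0e^{-3\gamma(\ell-1)/2}\qquad(\ell\le\nu).$$
The right side is below $\tilde K_\ell$ for $\ell>L_0=\lceil C/K_0\rceil$. On this event, either $\nu\le L_0$ or $\nu=\infty$. Theorem 7 with $L=L_0$ excludes $\nu\le L_0$, except with probability $e^{-t}$. ∎

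**Proof of (ii).**

**Step 1: an input beyond the fixed point explodes.** Suppose that at a stopping layer we select an input, using only the earlier weights, whose stochastic metric is at least $(\kappa+1)K_0$. From then on, $X_\ell=\hat G^{(\ell)}(x,x)$ is the Markov chain
$$X_{\ell+1}=\frac{C_W}{n}\sum_{i=1}^n\sigma(\sqrt{X_\ell}\,\zeta_{\ell,i})^2 .$$
For $X\in[(\kappa+\frac12)K_0,4]$, its increment has variance at most $CX^2/n$ and mean $X(C_W\omega(X)-1)\ge cX^2$. For small $X$, the bound on the mean follows from $C_W\omega(X)-1=c_p(X-\kappa K_0)+O(X^2)$. For $X$ bounded away from zero, it follows from $\omega(X)>1$ and $C_W\to1$.

Start the chain at $k\in[(\kappa+1)K_0,2)$. Stop it when it leaves $[\vartheta k,2k]$, where $\vartheta=(\kappa+\frac12)/(\kappa+1)$. If it has not stopped after $\lceil C/k\rceil$ steps, its accumulated drift exceeds $2k$. By Kolmogorov's maximal inequality, its martingale part stays below $(1-\vartheta)k$ in absolute value during these steps, except with probability $C/(nk)$. Outside this exceptional event, the chain leaves above $2k$.

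Repeating the argument and summing the geometric series, the chain reaches $[2,\infty)$ within $C/K_0$ steps, except with probability $C/(nK_0)$.

Finally, $X_{\ell+1}\ge\frac12X_\ell^{p+1}\,n^{-1}\sum_i(\zeta_{\ell,i})_+^{2p+2}$. The summands are nonnegative and have mean at least $15/2$. Their average is at least $2$, except with probability $e^{-cn}$. A union bound over $n$ layers gives the stated growth.

It remains to find a starting input within $1/K_0$ layers. Put $C_3=2^{p+2}(\kappa+1)$. By passing to subsequences, we may treat two cases separately.

**Step 2: the case $K_0^pd^{p+1}\ge C_3n$.** Here $d\to\infty$. Let $\xi$ be the normalized first row of $G_1$. With probability tending to one, $z_1^{(1)}\ge\sqrt{K_0d/2}$. Then
$$\hat G^{(2)}(x,x)\ge\frac{(K_0d/2)^{p+1}}{2n}\ge(\kappa+1)K_0 .$$

**Step 3: the case $K_0^pd^{p+1}<C_3n$.** Now $d/(nK_0)\to\infty$. Choose an integer $d'\le d$ such that $\Omega=d'/(nK_0)$ tends to infinity so slowly that $\Omega^2K_0\to0$ and $\Omega(d'/d)^{p+1}\to0$. Restrict (2) to the unit sphere of $\mathbb R^{d'}$.

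Fix $D>0$, on which constants may now depend. Put $L=\lceil Dn/d'\rceil$, $s=LK_0$ and $m=40d'$. Then
$$s\sim D/\Omega\to0,\qquad mL/n\le C,\qquad\frac{m+K_0^pm^{p+1}}{ns}\to0.\tag{16}$$
In particular, eventually $K_0/2\le K_\ell\le K_0$ for all $\ell\le L+1$.

We compare $a_\ell$ with the linear network $\bar a_1=\xi$, $\bar a_{\ell+1}=n^{-1/2}G_\ell\bar a_\ell$. Put $R=(1+\sqrt{2\kappa+2})^2$. Let $\nu$ be the first layer at which $\sup|a_\ell|^2$ or $\sup|\bar a_\ell|^2$ exceeds $R$, capped at $L+1$. The derivation of (9) shows that both $a_\ell$ and $\bar a_\ell$ satisfy (4).

For fixed $\xi$, put $\Lambda_\ell^2=|a_\ell-\bar a_\ell|^2+s$. Then $\Lambda_{\ell+1}^2/\Lambda_\ell^2$ is an average of conditionally independent copies of
$$Y=\frac{(\phi_{K_\ell}(y)-\bar y)^2+s}{\Lambda_\ell^2},$$
where $y,\bar y$ are corresponding coordinates of $G_\ell a_\ell$ and $G_\ell\bar a_\ell$. On $\{\ell<\nu\}$, (3), (6) and the vanishing of odd moments give
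$$\mathbb E_\ell Y\le1+\frac{CK_0}{s}=1+\frac CL,\qquad Y\le C\Big(S+\frac{K_0S^2+K_0^pS^{p+1}}{s}\Big).$$
By (16), Lemma 3 applies with $B=C/s$, and $V\le C$ because $K_0\le s$. Ville's inequality gives
$$\mathbb P\Big(\max_{\ell\le\nu}\Lambda_\ell^2>C2^ks\Big)\le2^{-km}.$$
Take a union bound over $\Theta_k$, and apply Lemma 5 to both networks with dimension $d'$ and $t=d'$. For each fixed $k\ge1$, with probability tending to one,
$$\max_{\ell\le\nu}\sup_\xi|a_\ell-\bar a_\ell|\le C\big(\sqrt{2^ks}+2^{-k/2}\big).\tag{17}$$
For large fixed $k$, the right side is eventually at most one.

**Step 4: the linear network amplifies some direction.** Write $|\bar a_\ell(\xi)|^2=\xi^\top\Sigma_\ell\xi$, with $\Sigma_1=I$. Given the past, $\Sigma_{\ell+1}$ is the sample covariance of $n$ independent $N(0,\Sigma_\ell)$ vectors. The increments $\Delta_\ell=\Sigma_{\ell+1}-\Sigma_\ell$ are therefore centered, with
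$$\mathbb E_\ell|\Delta_\ell|^2=\frac{(\operatorname{tr}\Sigma_\ell)^2+\operatorname{tr}(\Sigma_\ell^2)}{n},\qquad\mathbb E_\ell(\operatorname{tr}\Delta_\ell)^2=\frac{2\operatorname{tr}(\Sigma_\ell^2)}{n}.$$
Let $\bar\nu$ be the first layer with $\|\Sigma_\ell\|_{\rm op}>R$ or $\operatorname{tr}\Sigma_\ell<d'/2$, capped at $L+1$. By Chebyshev's inequality, the trace condition holds at $\bar\nu$ with probability at most $8R^2L/(nd')\to0$.

Orthogonality of martingale increments gives
$$\frac{d'^2}{4n}\,\mathbb E(\bar\nu-1)\le\mathbb E|\Sigma_{\bar\nu}|^2\le2R^2d'+2\,\mathbb E\max_{\ell<\bar\nu}|\Delta_\ell|^2 .$$
By hypercontractivity, the last expectation is at most
$$\Big(\sum_\ell\mathbb E\big[|\Delta_\ell|^4\mathbf 1\{\ell<\bar\nu\}\big]\Big)^{1/2}\le\frac{C\sqrt L\,d'^2}{n}=o(d').$$
Hence $\mathbb P(\bar\nu=L+1)\le8R^2/D+o(1)$.

With probability at least $1-8R^2/D-o(1)$, we thus have $\nu\le L$ together with (17). Some unit vector $\xi$ then satisfies $|a_\nu(\xi)|\ge\sqrt R-1$, so that $\hat G^{(\nu)}(x,x)\ge(\kappa+1)K_0$. This input can be selected from the weights before layer $\nu$, and eventually $L\le1/K_0$. Step 1 applies. Since $D$ is arbitrary, the proof is complete. ∎

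**Interpretation.** Under the assumptions of (ii), part (i) applies with $d=1$ and $t\to\infty$ slowly. Each fixed input is therefore stable at all depths with probability tending to one. The exploding input depends on the weights, so an analysis of finitely many fixed inputs does not detect it. Moreover, $n_*(d)\ge d^{2-1/(p+1)}$ for every $K_0$. When $n\ll d^{2-1/(p+1)}$, no input scale in the range $1/n\ll K_0\ll1$ makes these rules stable on the whole sphere.

## 6 Conclusion

We determined when the infinite-width analysis of MRePU describes a finite network on all of its inputs. The uniform kernel error has two sources. Fluctuations accumulated over the layers contribute $\sqrt{dL/n}$, and a single neuron aligned with the input contributes $\bar K^pd^{p+1}/n$. Both terms are necessary, and their sum also bounds the errors of the gradient factor and of the NTK diagonal. For initialization rules with a stability margin, the same two mechanisms give the critical width $d/K_0+K_0^pd^{p+1}$. The exact constant in this threshold and the behavior during training are not addressed here.

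## References

O. Al-Ghattas, J. Chen and D. Sanz-Alonso. Sharp concentration of simple random tensors. arXiv:2502.16916, 2025.

S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. *ICLR*, 2021.

A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424, 2005.

J. Dick, M. Feischl and F. Zehetgruber. High probability derivative bounds for random tanh neural networks on a hypercube. arXiv:2608.26526, 2026.

D. Kh. Fuk and S. V. Nagaev. Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16:643–660, 1971.

B. Hanin and T. Jiang. Bayesian inference with shaped deep non-linear MLPs. arXiv:2605.30860, 2026.

B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. *Proceedings of the National Academy of Sciences*, 120, 2023.

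T. Kim and M. Kang. Why rectified power unit networks fail and how to improve it: An effective field theory perspective. arXiv:2408.02697, 2024.

M. B. Li, M. Nica and D. M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.

J. Martens et al. Rapid training of deep neural networks without skip connections or normalization layers using Deep Kernel Shaping. arXiv:2110.01765, 2021.

D. A. Roberts, S. Yaida and B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.

J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft and Y. Ying. Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772, 2026.
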